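# Consistency and Learning from Polynomial Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what consistency costs a learning strategy that must run in polynomial time and must converge once its input contains a certain sample of polynomial size. Our strategies read a fixed tape of random bits, on which this sample may depend. Almost every tape works for all targets, and under a standard derandomization hypothesis no tape is needed. Arbitrary strings are admitted as labelled examples.

In this setting, every hypothesis space is learnable, with shortest hypotheses, if membership can be decided and a string separating two inequivalent hypotheses can be found in polynomial time. Such a space is consistently learnable with its own hypotheses exactly if finite samples can be fitted in polynomial time. Finite languages of polynomially long strings are learnable whenever membership is uniformly in $\mathcal{NP}\cap co\mathcal{NP}$. They are learnable by a strategy consistent on all samples exactly if they have polynomial-size circuits.

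Under standard assumptions, neither the efficient separation of hypotheses nor the admission of long examples can simply be dropped.

## 1. Introduction

A learning strategy is called consistent if each of its hypotheses agrees with the data from which it was computed. Wiehagen and Zeugmann (1995) showed that this natural demand can rule out efficient learning. The pattern languages of Angluin (1980) have a fast inconsistent strategy, due to Lange and Wiehagen (1991). If $\mathcal P\ne\mathcal{NP}$, no polynomial-time strategy learns them from positive and negative data while always outputting a consistent pattern. Their paper ends with two questions.

(1) Which general techniques produce fast, possibly inconsistent, strategies?

(2) Under which conditions does a problem have a fast inconsistent solution but no fast consistent one?

The word "fast" needs care. As they point out, a bound on the time per hypothesis can be met by postponing all the work (cf. also Pitt, 1989). A standard remedy is *identification from polynomial time and data* (Gold, 1978; de la Higuera, 1997). The strategy runs in polynomial time, and each target has a *characteristic sample* of polynomial size. The strategy must succeed on every correctly labelled sample that contains the characteristic one. We study both questions in this model.

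Positive results in the model usually rest on the structure theory of a particular class. The main general tool is a theorem of Goldman and Mathias (1996), which converts polynomial-time query algorithms into strategies with small characteristic samples. It cannot reach Boolean circuits, which have no such query algorithm if one-way functions exist.

We give a technique that needs neither a structure theory nor a query algorithm. It uses *public coins*: one infinite random string is fixed in advance, and characteristic samples may depend on it. With probability one, the resulting deterministic strategy succeeds on all targets. If $\mathrm{DTIME}(2^{O(n)})$ requires nondeterministic circuits of exponential size, the coins can be removed. With this proviso, our results are as follows.

* Suppose that membership can be decided, and a string separating two inequivalent hypotheses can be found, in polynomial time. Then shortest hypotheses can be learned from polynomial time and data (Theorem 1). This is a polynomial counterpart of the sufficiency part of Wiehagen's (1978) characterization of learning by discrimination functions.
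* Within such a space, consistency can be achieved exactly if finite samples can be fitted in polynomial time (Theorem 2). In particular, deterministic parity automata and deterministic real-time one-counter automata are consistently learnable (Corollary 3).
* For finite languages of polynomially long strings, it suffices that membership and non-membership have short certificates (Theorem 4). Consistency on all samples can be achieved, in some hypothesis space, exactly if the languages have polynomial-size circuits (Theorem 5).

Thus, in these domains, the search for a small correct hypothesis is no obstacle to learning. The obstacles to consistency are evaluating the target and, if the hypothesis space is prescribed, fitting the data. We also show that the pattern languages have a consistent strategy with polynomial time, advice and positive data if and only if $\mathcal{NP}\subseteq\mathcal P/poly$ (Theorem 7).

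Our characteristic samples use examples as carriers of programs. The model was designed to make this old trick useless (cf. Goldman and Mathias, 1996). If one example spells out the target, an adversary adds examples spelling out wrong programs that agree with all the data. There may be exponentially many of these, each needing its own counterexample. We therefore transmit only objects that are *least* with some verifiable property, since the adversary cannot offer smaller ones. Least objects in randomly chosen orders suffice to carry out a halving argument.

Several ingredients are borrowed. Halving goes back to Barzdin and Freivalds (1972). Bshouty et al. (1996) implemented it by sampling with an $\mathcal{NP}$ oracle. Goldman and Mathias (1996) used least counterexamples to resist additional data, and the relation between optimization and $\mathcal{NP}$ oracles is due to Krentel (1988). The new point is that the sample itself can replace the oracle, and that the resulting majority vote can then select a correct hypothesis from the prescribed space.

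Section 2 fixes the model. Section 3 develops the technique, and Section 4 applies it. Section 5 shows its limits, and Section 6 lists open problems.

## 2. Preliminaries

Let $\Sigma$ be a finite alphabet containing $0$ and $1$. We identify a language with its characteristic function. Strings are ordered by length and then lexicographically, and "first" refers to this order. All bounding polynomials are nondecreasing.

A *sample* is a finite set $T\subseteq\Sigma^*\times\{0,1\}$ in which no string has two labels. We write $dom(T)$ for its set of strings, $T(x)$ for the label of $x$, and $\|T\|=\sum_{x\in dom(T)}(|x|+1)$. We call $T$ a *sample of* $L$, and $L$ *consistent with* $T$, if $T(x)=L(x)$ on $dom(T)$.

A *hypothesis space* $\psi$ consists of a nonempty, polynomial-time decidable set of binary strings, called *names*, and uniformly decidable languages $\psi_r$, one for each name $r$. A *learning problem* is a class $\mathcal C$ of languages with a function $size:\mathcal C\to\mathbb N$. A space $\psi$ is itself a learning problem, where $size(L)$ is the length of a shortest name of $L$.

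A *strategy* is a deterministic machine that maps each sample $T$ to a name in time polynomial in $\|T\|$. A *strategy with tape* $\alpha\in\{0,1\}^\omega$ may also read $\alpha$ sequentially. It thus sees only polynomially many bits of $\alpha$.

**Definition 1. (Gold, 1978; de la Higuera, 1997)** *A strategy $S$ learns $\mathcal C$ from polynomial time and data with respect to a space $\chi$ iff there is a polynomial $p$ such that every $L\in\mathcal C$ has a sample $T_L$ and a $\chi$-name $r_L$ satisfying*

(1) $\|T_L\|\le p(size(L))$,

(2) *$S(T)=r_L$ for every sample $T\supseteq T_L$ of $L$.*

From now on, "learns" always has this meaning. Condition (2) demands convergence to one name, as in Wiehagen and Zeugmann (1995). Some authors allow equivalent names to alternate. Our positive results hold a fortiori for that variant, whereas our lower bounds use the definition as stated.

A space $\psi$ is learned *exactly* if $\chi=\psi$. Learning *from positive data* is defined by admitting only samples all of whose labels are 1.

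**Definition 2.** *A strategy for $\mathcal C$ is consistent iff $\chi_{S(T)}$ is consistent with $T$ for every sample $T$ of a language in $\mathcal C$. It is totally consistent iff this holds for every sample.*

**Definition 3.** *$\mathcal C$ is learnable with public coins iff there is one machine that learns $\mathcal C$ with tape $\alpha$ for almost every $\alpha$, in the uniform measure. The polynomial $p$, the samples $T_L$ and the names $r_L$ may depend on $\alpha$.*

No secrecy is involved. Once $\alpha$ is fixed, condition (2) of Definition 1 holds for all samples, including those chosen with knowledge of $\alpha$.

Next we name the properties of spaces that we need.

**Definition 4.** *Let $\psi$ be a hypothesis space.*

(1) *$\psi$ is evaluable iff $\psi_r(x)$ is computable in time polynomial in $|r|+|x|$.*

(2) *$\psi$ is certified iff there is a polynomial-time predicate $v$ such that $\psi_r(x)=b$ holds exactly when $v(r,x,b,\pi)$ holds for some binary string $\pi$, and in that case $\pi$ can be chosen of length polynomial in $|r|+|x|$.*

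(3) *$\psi$ is bounded iff $\psi_r\subseteq\Sigma^{\le q(|r|)}$ for some polynomial $q$ and all names $r$.*

(4) *A discriminator for $\psi$ is a polynomial-time function $d$ such that $\psi_r$ and $\psi_{r'}$ differ on the string $d(r,r')$ whenever $\psi_r\ne\psi_{r'}$.*

Evaluable spaces are certified by a predicate that ignores $\pi$, and we always use this predicate for them. By sorting the arguments, we may assume that $d(r,r')=d(r',r)$.

To remove the coins we use the following hypothesis.

**(H)** There are a language in $\mathrm{DTIME}(2^{O(n)})$ and an $\varepsilon>0$ such that, for all large $n$, the language requires nondeterministic circuits of size $2^{\varepsilon n}$ on inputs of length $n$.

**Lemma A. (Shaltiel and Umans, 2005, 2006)** *Assume* (H). *There is a polynomial-time algorithm that, on input $1^M$, outputs a nonempty list of $M$-bit strings with the following property for all large $M$. For every nondeterministic circuit of size at most $M$, the fraction of the list it accepts is within $1/10$ of its acceptance probability on uniform inputs.*

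Here a circuit with fewer than $M$ inputs reads a prefix. Finally, we need a familiar fact about tournaments, used in a similar way by Ko (1983).

**Lemma B.** *Let $|Y|<2^m$, and let "covers" be a reflexive relation on $Y$ such that, of any two elements, one covers the other. Then there are at most $m$ elements that together cover $Y$.*

*Proof.* Among $n\ge1$ elements there are at least $n(n+1)/2$ covering pairs. So some element covers more than half of them. Choose it, remove the elements it covers, and repeat. q.e.d.

## 3. Replacing Search by a Sample

Throughout this section, $\psi$ is a certified space and $q$ is a polynomial. For $s\ge1$ put

$$N_s=\{r\mid r\text{ is a name},\ |r|\le s\},\qquad X_s=\Sigma^{\le q(s)},\qquad m=s+1,\qquad K=128m.$$

Thus $|N_s|<2^m$. For a sample $D$, let $V_s(D)$ be the set of all $r\in N_s$ such that $\psi_r$ is consistent with $D$.

### 3.1. Balanced Lists of Orders

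Represent $r\in N_s$ by the vector $r10^{s-|r|}\in\mathbb F_2^m$. Let $h:\mathbb F_2^m\to\mathbb F_2^m$ be an affine map, and read its values as integers in $[0,2^m)$. Order $N_s$ by the value $h(r)$, breaking ties by the order of strings. For $\emptyset\ne V\subseteq N_s$, let $\min_hV$ be the least element of $V$ in this order.

The map $h$ is described by $m^2+m$ bits. If these bits are uniform, the values $h(r)$ are uniform and pairwise independent.

**Definition 5.** *A nonempty list $O_s$ of affine maps is balanced iff the following holds for every sample $D$ of at most $K$ strings from $X_s$, every $x\in X_s$ and every $b\in\{0,1\}$. Put*

$$V=V_s(D),\qquad W=\{r\in V\mid\psi_r(x)=b\}.$$

*If $V\neq\emptyset$ and $|W|\le|V|/128$, then $\min_hV\in W$ for fewer than half of the entries $h$ of $O_s$.*

*A table is a sequence $(O_s)_{s\ge1}$ of nonempty lists of polynomially bounded length such that, for some $s_0$, all $O_s$ with $s\ge s_0$ are balanced.*

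**Lemma C.**

(1) *There is a polynomial $t$ such that almost every tape, cut into consecutive blocks describing $t(1),t(2),\dots$ affine maps, is a table.*

(2) *Under* (H) *there is a table for which $O_s$ is computable in time polynomial in $s$.*

*Proof.* Fix $D,x,b$ as in Definition 5. If $W$ is empty there is nothing to prove, so let $1\le|W|\le|V|/128$. Put

$$\theta=\lceil 8\cdot2^m/|V|\rceil,\qquad \rho=\theta/2^m.$$

Then $8\le\rho|V|\le9$ and $\rho<1$. Let $E_V$ be the event that $h(r)<\theta$ for some $r\in V$, and define $E_W$ in the same way.

The number of $r\in V$ with $h(r)<\theta$ has mean $\rho|V|$ and variance at most $\rho|V|$. Chebyshev's inequality gives $\Pr[\text{not }E_V]\le1/8$. Moreover, $\Pr[E_W]\le\rho|W|\le9/128<1/8$. If $E_V$ occurs and $E_W$ does not, then $\min_hV\notin W$. Consequently,

$$\Pr[\min\nolimits_hV\in W]\le1/4.$$

We prove (1). The number of triples $(D,x,b)$ is at most $(2|X_s|+1)^{K+1}\le2^{u(s)}$ for some polynomial $u$. Put $t(s)=8(u(s)+s)$. By Hoeffding's inequality, $t(s)$ independent maps violate the condition for a fixed triple with probability at most $e^{-t(s)/8}$. Hence $O_s$ fails to be balanced with probability at most $2^{-s}$. The Borel–Cantelli lemma yields (1).

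We prove (2). As properties of the bits of $h$, both $E_V$ and $E_W$ have nondeterministic circuits of size polynomial in $s$. Such a circuit has $D,x,b,\theta$ built in, and it guesses $r$ together with the necessary certificates. Let $M$ be a polynomial in $s$ that bounds these sizes and $m^2+m$. Let $O_s$ consist of the maps described by the list of Lemma A. For large $s$, the fraction of its entries with $\min_hV\in W$ is at most $1/4+2/10<1/2$. q.e.d.

The strategies in Sections 4.1 and 4.2 use their tape only to obtain a table. In both cases of Lemma C, $O_s$ is available in time polynomial in $s$. It therefore suffices to prove these strategies correct for an arbitrary fixed table.

### 3.2. The Voting Procedure

A *committee* is a nonempty list $c$ of names. The language $maj_c$ consists of the strings accepted by more than half of its entries. We say that $T$ *certifies* $\psi_r(x)=b$ if $v(r,x,b,\pi)$ holds for the empty string $\pi$ or for some binary string $\pi\in dom(T)$. Whatever $T$ certifies is true.

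$Vote(s,T)=$ "Set $D=\emptyset$. Execute the following round at most $K$ times.

(A) Let $U$ be the set of all $r\in N_s\cap dom(T)$ such that $T$ certifies $\psi_r(x)=b$ for every $(x,b)\in D$. If $U=\emptyset$, fail.

(B) Form the committee $c=(\min_hU)_{h\in O_s}$.

(C) Search for the first $x\in X_s\cap dom(T)$ such that $T$ certifies the values of all entries of $c$ on $x$, and $maj_c(x)\ne T(x)$. If there is none, return $c$. Otherwise add $(x,T(x))$ to $D$.

If no committee has been returned after $K$ rounds, fail."

The running time is polynomial in $s+\|T\|$. For any language $L$, let $Vote(s,L)$ denote the outcome of the same rules on the infinite set $\{(x,L(x))\mid x\in\Sigma^*\}$. We call this the *ideal run*. In the ideal run, $U=V_s(D)$, and step (C) finds the first error of $maj_c$ in $X_s$.

**Lemma D.** *For every language $L$ and every $s\ge1$ the following hold.*

(1) *If $Vote(s,L)$ returns $c$, then $maj_c$ and $L$ agree on $X_s$.*

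(2) *If $s\ge s_0$ and $L$ has a name in $N_s$, then $Vote(s,L)$ does not fail.*

(3) *There is a sample $T_{L,s}$ of $L$ such that $Vote(s,T)=Vote(s,L)$ for every sample $T\supseteq T_{L,s}$ of $L$. Its size is bounded by a polynomial in $s$ that does not depend on $L$.*

*Proof.* Assertion (1) is immediate from step (C).

For (2), a name of $L$ stays in $V_s(D)$ throughout, so step (A) never fails. Suppose that a round finds an error $x$, and put $b=maj_c(x)$. At least half of the entries of $c$ take the value $b$ on $x$. Since $O_s$ is balanced, more than a fraction $1/128$ of $V_s(D)$ takes this value. All these names are removed when $(x,L(x))$ is added to $D$. After $K$ such rounds, fewer than

$$2^m(1-1/128)^{128m}<(2/e)^m<1$$

names would remain, a contradiction.

For (3), collect the following strings from each round of the ideal run:

* the entries of the committee;
* short certificates for their values on $dom(D)$;
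* the error $x$ found in step (C), if any, and short certificates for the values of the entries on $x$.

Label these strings according to $L$, and call the result $T_{L,s}$. It has polynomially many strings, each of polynomial length.

Let $T\supseteq T_{L,s}$ be a sample of $L$. Assume inductively that the run on $T$ and the ideal run begin a round with the same $D$. The set $U$ computed from $T$ is contained in $V_s(D)$. If the latter is empty, both runs fail. Otherwise $U$ contains $\min_hV_s(D)$ for every $h\in O_s$. Hence both runs form the same committee.

Every string that qualifies in step (C) on $T$ is a true error of this committee in $X_s$. The first such error, if there is one, does qualify. Thus both runs return the same committee or add the same example to $D$. q.e.d.

## 4. The Inconsistency Phenomenon under Polynomial Data

### 4.1. Spaces with a Discriminator

A committee is not a name of the given space, and it may err on long strings. However, Lemma D lets the strategy determine the labels of short strings that it has never seen. With a discriminator, this suffices to eliminate all wrong names.

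**Theorem 1.** *Every evaluable space $\psi$ with a discriminator is exactly learnable with public coins. The strategy converges to the first, hence a shortest, name of the target. Under* (H) *no tape is needed.*

*Proof.* Choose $q$ such that $d(r,r')\in X_s$ for all $r,r'\in N_s$, and fix a table. We define the strategy as follows.

$S(T)=$ "For $s=1,\dots,\|T\|$, compute $Vote(s,T)$. If it fails, go to the next $s$. If it returns $c$, call a name $r\in N_s\cap dom(T)$ *admissible* provided that

(i) $\psi_r$ is consistent with $T$, and

(ii) $\psi_r$ and $maj_c$ agree on $d(r,r')$ for every $r'\in N_s\cap dom(T)$.

If there is an admissible name, output the first one and stop. Otherwise go to the next $s$. If no stage produces an output, output a fixed name."

Clearly $S$ runs in polynomial time. Let $L$ be a target, and let $r^*$ be its first name. Let $s^*$ be the least $s\ge\max(1,|r^*|)$ for which $Vote(s,L)$ does not fail. By Lemma D, $s^*\le\max(1,size(L),s_0)$.

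For $s\le s^*$, let $B_s=\{r\in N_s\mid\psi_r\ne L\}$. For $r,r'\in B_s$, say that $r'$ *covers* $r$ if $\psi_r=\psi_{r'}$ or $\psi_r$ differs from $L$ on $d(r,r')$.

If $\psi_r\ne\psi_{r'}$, they take different values on $d(r,r')$, so one of them differs from $L$ there. Hence Lemma B applies. It gives a set $Q_s\subseteq B_s$ of at most $s+1$ names that covers $B_s$.

Let $T_L$ consist of the samples $T_{L,s}$ for $s\le s^*$, together with the following strings, labelled according to $L$:

* the strings $r^*$ and $0^{s^*}$;
* the strings $r'$ and $d(r',r^*)$, for all $s\le s^*$ and $r'\in Q_s$.

Its size is polynomial in $s^*$, and hence in $size(L)$. Let $T\supseteq T_L$ be a sample of $L$. Then $\|T\|\ge s^*$, and $Vote(s,T)=Vote(s,L)$ for all $s\le s^*$.

*Claim.* At no stage $s\le s^*$ is a name from $B_s$ admissible.

Suppose that the stage returns $c$. Let $r\in B_s$, and let $r'\in Q_s$ cover $r$. If $\psi_r=\psi_{r'}$, then $\psi_r$ differs from $L$ on $d(r',r^*)\in dom(T)$. So (i) fails. Otherwise $\psi_r$ differs from $L$ on $d(r,r')$. This string lies in $X_s$, where $maj_c$ agrees with $L$. Since $r'\in N_s\cap dom(T)$, condition (ii) fails. This proves the claim.

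At a stage $s<s^*$, either the vote fails or $N_s$ contains no name of $L$. By the claim, no output is produced there. At stage $s^*$, the name $r^*$ is admissible, and every admissible name is a name of $L$. Therefore $S(T)=r^*$. q.e.d.

The *fitting problem* for $\psi$ asks, given a sample of some $\psi_r$, for any name consistent with that sample. The name need not be short in relation to $r$. In the spaces of Theorem 1, this problem accounts for the entire cost of consistency.

**Theorem 2.** *Let $\psi$ be evaluable and have a discriminator.*

(1) *For almost every $\alpha$, the space $\psi$ is exactly and consistently learnable with tape $\alpha$ iff its fitting problem is solvable in polynomial time with tape $\alpha$.*

(2) *Under* (H), *the same equivalence holds without tapes.*

*Proof.* Necessity. An exact and consistent strategy solves the fitting problem.

Sufficiency. Run the strategy of Theorem 1 and test its output against the sample. Keep the output if it is consistent. Otherwise run the fitting algorithm under its polynomial time bound. On samples of $L$ containing $T_L$, the first alternative always occurs. q.e.d.

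We give two applications. For automata on infinite words, the examples are ultimately periodic words $uv^\omega$, given as pairs $(u,v)$. Angluin and Fisman (2024) obtain polynomial characteristic samples for deterministic parity automata with an informative right congruence. Bohn and Löding (2024) give a consistent polynomial-time strategy for all deterministic parity automata. We know of no earlier polynomial bound on the data for the whole class.

**Corollary 3.** *Over any fixed alphabet of at least two letters, the following are exactly and consistently learnable with public coins, and without a tape under* (H):

(1) *deterministic real-time one-counter automata;*

(2) *deterministic parity automata.*

*Proof.* (1) Membership is decided by simulation. Two inequivalent automata are distinguished by a word of polynomial length (Böhm, Göller and Jančar, 2013). Along that word both counters stay polynomially bounded. A breadth-first search through pairs of configurations therefore gives a discriminator. A prefix tree solves the fitting problem, so Theorem 2 applies.

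(2) Every ultimately periodic word has a unique representation with shortest $u$ and primitive $v$, computable in polynomial time. Call $u\#v$ its *code*. Associate with each automaton the language of codes of the ultimately periodic words it accepts. This language determines the $\omega$-language of the automaton.

The resulting space is evaluable. It has a discriminator, since an ultimately periodic word separating two inequivalent deterministic parity automata can be found in polynomial time (cf. Angluin and Fisman, 2024). Let $S$ be the strategy of Theorem 1.

The characteristic samples of $S$ may contain strings that are not codes. To supply these, fix a binary block encoding $e$ of strings. Given a sample $Z$ of ultimately periodic words, let $T(Z)$ contain their labelled codes. Also include $(z,0)$ whenever $z$ is not a code and $e(z)10^\omega$ occurs in $Z$. Then $T(Z)$ is correctly labelled and grows with $Z$. Every sample $T$ of the associated language is contained in $T(Z)$ for some correctly labelled $Z$ of size $O(\|T\|)$. So $Z\mapsto S(T(Z))$ has polynomial characteristic samples.

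If its output is inconsistent with $Z$, output a prefix tree that separates the words of $Z$ and then enters accepting or rejecting sinks. This tree has polynomial size, because distinct words $uv^\omega$ and $u'v'^\omega$ differ within their first $\max(|u|,|u'|)+|v|+|v'|$ letters. q.e.d.

### 4.2. Finite Languages and Boolean Functions

For bounded spaces no discriminator is needed. The strategy need not even be able to evaluate its hypotheses. Let $\psi^*$ be the space whose names are the committees over $\psi$ and the finite lists of strings.

**Theorem 4.** *Every bounded certified space $\psi$ is learnable with public coins with respect to $\psi^*$. If $\psi$ is evaluable, the strategy is totally consistent. Under* (H) *no tape is needed.*

*Proof.* Let $q$ witness boundedness, and fix a table. Say that $T$ *refutes* a committee $c$ if, for some $x\in dom(T)$, it certifies the values of all entries of $c$ on $x$ and $maj_c(x)\ne T(x)$.

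$S(T)=$ "For $s=1,\dots,\|T\|$, compute $Vote(s,T)$. Output the first returned committee that $T$ does not refute. If there is none, output the list of positive examples in $T$."

This takes polynomial time. If $\psi$ is evaluable, then $T$ certifies all values, so every output is consistent with $T$.

Let $L$ be a target, and put $s_1=\max(1,size(L),s_0)$. By Lemma D, $Vote(s_1,L)$ returns a committee that agrees with $L$ on $X_{s_1}$. Both languages are contained in $X_{s_1}$, so they are equal. Let $s^*\le s_1$ be least such that $Vote(s^*,L)$ returns a committee $c^*$ with $maj_{c^*}=L$.

Let $T_L$ contain the samples $T_{L,s}$ for $s\le s^*$ and the labelled string $0^{s^*}$. Every committee returned by an ideal run with $s<s^*$ differs from $L$ on some $x\in X_{s_1}$. Add one such $x$ and short certificates for the values of the entries on $x$, all labelled according to $L$.

The size of $T_L$ is polynomial in $s_1$. On every sample $T\supseteq T_L$ of $L$, the first $s^*$ votes have their ideal outcomes. The committees returned before stage $s^*$ are refuted, and $c^*$ is not. Hence $S(T)=c^*$. q.e.d.

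Let $Circ$ be the following space. A name consists of a number $n$ in unary and a Boolean circuit deciding a subset of $\Sigma^{\le n}$, under a standard encoding of these strings. This space is bounded and evaluable, and it contains every finite language. It turns out to be universal for totally consistent learning of finite languages.

**Theorem 5.** *Let $\mathcal C$ be a learning problem in which the strings of each $L\in\mathcal C$ have length polynomially bounded in $size(L)$. The following are equivalent.*

(1) *$\mathcal C$ is learnable by a totally consistent strategy, with some tape and with respect to some hypothesis space.*

(2) *$\mathcal C$ is learnable by a totally consistent strategy with public coins, with respect to $Circ$.*

(3) *Every $L\in\mathcal C$ has a circuit of size polynomial in $size(L)$.*

*Under* (H), *the strategy in* (2) *needs no tape.*

*Proof.* Committees of circuits and finite lists can be converted into circuits in polynomial time. By Theorem 4, $Circ$ is therefore learnable exactly and totally consistently. This gives (3) $\Rightarrow$ (2) and the last assertion. Trivially (2) $\Rightarrow$ (1).

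For (1) $\Rightarrow$ (3), we use the characteristic sample in the way Stephan, Yoshinaka and Zeugmann (2011) use locking data. We claim that

$$x\in L\iff T_L\cup\{(x,1)\}\text{ is a sample and }S(T_L\cup\{(x,1)\})=S(T_L).\tag{$*$}$$

If $x\in L$, the right side holds by Definition 1. Conversely, the right side implies that a name of $L$ is consistent with $(x,1)$. So $x\in L$.

For strings of the relevant lengths, the test takes time polynomial in $size(L)$. Building $T_L$ and the required prefix of the tape into a circuit proves (3). q.e.d.

Wiehagen and Zeugmann (1995) expected the inconsistency phenomenon to occur for finite objects such as Boolean functions. In the present model, Theorems 4 and 5 provide a whole family of examples. Let $Circ^A$ be defined like $Circ$, with additional gates deciding membership in $A\subseteq\{0,1\}^*$.

**Corollary 6.** *Let $A\in\mathcal{NP}\cap co\mathcal{NP}$.*

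(1) *$Circ^A$ is exactly learnable with public coins, and without a tape under* (H).

(2) *$Circ^A$ is consistently learnable, with some tape and some hypothesis space, iff $A\in\mathcal P/poly$.*

*Proof.* A computation of a circuit is certified by listing the answers of its $A$-gates together with witnesses. Committees and lists can be converted into names of $Circ^A$. So (1) follows from Theorem 4.

Every sample is a sample of a finite language. Hence consistency for $Circ^A$ is total consistency. By Theorem 5, it can be achieved exactly if circuits with $A$-gates have ordinary circuits of polynomial size. This is equivalent to $A\in\mathcal P/poly$. q.e.d.

For example, suppose that factoring has no polynomial-size circuits. Then circuits with factoring gates are learnable with public coins, but only inconsistently, whatever hypothesis space is chosen.

### 4.3. Pattern Languages

A *pattern* is a nonempty string of letters and variables. Its language $L(p)$ is obtained by substituting nonempty strings for the variables. Let $PAT$ be the class of these languages, with $size(L(p))=|p|$.

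Wiehagen and Zeugmann (1995) conjectured that, if $\mathcal P\ne\mathcal{NP}$, then $PAT$ has no consistent polynomial-time strategy on positive data. Without a bound on the data, Stephan, Yoshinaka and Zeugmann (2011) related this question to the parameterized class $W[1]$. Adapting their approach gives an exact answer for polynomial data and strategies with tapes.

**Theorem 7.**

(1) **(Lange and Wiehagen, 1991)** *$PAT$ is learnable from positive data without a tape.*

(2) *$PAT$ is consistently learnable from positive data, with some tape and some hypothesis space, iff $\mathcal{NP}\subseteq\mathcal P/poly$.*

*Proof.* We recall the argument for (1). Write the shortest examples as the rows of a matrix. Turn each constant column into its letter. Turn the other columns into variables, numbered by first occurrence, using the same variable exactly for equal columns. A characteristic sample for $p$ consists of the string obtained by replacing all variables by $0$, and the strings obtained by replacing one variable by $1$ and the others by $0$.

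We turn to (2). If $\mathcal{NP}\subseteq\mathcal P/poly$, let the tape contain circuits for pattern membership. Output the pattern from (1) if it is consistent, and a single variable otherwise.

Conversely, let $S$ be consistent. Every finite set of nonempty strings is a positive sample of the pattern consisting of one variable. Hence $(*)$ holds for all nonempty $x$.

For $k\ge2$, let $p_k$ consist of the following blocks, separated by $111$:

$$y_a\,x_a\,z_a\quad(1\le a\le k),\qquad y_{ab}\,11\,x_a\,1\,x_b\,11\,z_{ab}\quad(1\le a<b\le k).$$

Let $G$ be a loopless graph on $\{1,\dots,n\}$. Put

$$B=011\Big(\prod_{(i,j)}0^i10^j11\Big)0,$$

where the product ranges over the ordered pairs of adjacent vertices. Let $w_{G,k}$ consist of $k$ copies of $0^{n+2}$ followed by $\binom k2$ copies of $B$, again separated by $111$.

The separators are the only occurrences of $111$ in $w_{G,k}$. So any substitution producing $w_{G,k}$ from $p_k$ matches the blocks in order. The first $k$ blocks force $x_a=0^{i_a}$ with $1\le i_a\le n$. The block for $a<b$ can then be matched exactly if $i_a$ and $i_b$ are adjacent. Thus $w_{G,k}\in L(p_k)$ iff $G$ has a clique of size $k$.

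The pattern $p_k$ depends only on $k$ and has length $O(k^2)$. Take as advice the characteristic samples of $L(p_2),\dots,L(p_n)$ and a polynomial prefix of the tape. Then $(*)$ decides the clique problem on $n$ vertices in polynomial time. q.e.d.

## 5. Limits of the Technique

Exact learnability requires that inequivalent names be separated by strings of polynomial length (de la Higuera, 1997). One might hope that the existence of such strings could replace the discriminator in Theorem 1. In a bounded space they always exist, so the next theorem excludes this unless the polynomial hierarchy collapses. Its proof is in the spirit of Cai (2007).

**Theorem 8.** *There is a bounded evaluable space that is not exactly learnable with any tape, unless the polynomial hierarchy collapses.*

*Proof.* Let

$$A=\{z\mid\exists y\in\{0,1\}^{|z|}\ \forall u\in\{0,1\}^{|z|}\ R(z,y,u)\}$$

be $\Sigma_2^p$-complete, where $R$ is decidable in polynomial time. The names are the strings $zy$ with $|z|=|y|$, and

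$$\psi_{zy}=\{0z\}\cup\{1zyu\mid u\in\{0,1\}^{|z|},\ R(z,y,u)\text{ is false}\}.$$

This space is bounded and evaluable. The language $\{0z\}$ has a name iff $z\in A$. The statement that a given string is not a name of $\{0z\}$ is an $\mathcal{NP}$ predicate.

Suppose that $S$ learns $\psi$ exactly, with data bound $p$. Let $Y$ be the set of samples of $\{0z\}$ of size at most $p(2|z|)$. Say that $T'$ *covers* $T$ if $S(T)=S(T')$ or $S(T\cup T')\ne S(T)$. If $S(T)\ne S(T')$, then $S(T\cup T')$ differs from one of them. So Lemma B applies to $Y$, with a bound $m$ polynomial in $|z|$.

*Claim.* $z\notin A$ iff $Y$ is covered by at most $m$ samples $T'\in Y$ for which $S(T')$ is not a name of $\{0z\}$.

If $z\notin A$, any cover from Lemma B has this property. If $z\in A$, then $Y$ contains a characteristic sample $T^*$ of $\{0z\}$. We have $S(T^*\cup T')=S(T^*)$ for every $T'\in Y$. So a sample $T'$ covers $T^*$ only if $S(T')=S(T^*)$, and this is a name of $\{0z\}$. The claim follows.

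Given a polynomial prefix of the tape, the condition in the claim is a $\Sigma_2^p$ predicate. Hence $\Pi_2^p\subseteq\Sigma_2^p/poly$, and the polynomial hierarchy collapses (Yap, 1983). q.e.d.

Our characteristic samples contain strings as long as the names of the target. For a Boolean function on $\{0,1\}^n$, viewed as a language, these may be negative examples of length greater than $n$. Their labels say nothing about the function. Nevertheless they cannot be dispensed with.

**Theorem 9.** *Assume that there are one-way functions secure against polynomial-size circuits. Restrict the samples of each function $f:\{0,1\}^n\to\{0,1\}$, including its characteristic sample, to strings from $\{0,1\}^n$. Then the class of all Boolean functions, with size measured in $Circ$, is not learnable with any tape or hypothesis space.*

*Proof.* Suppose that $S$ learns this class with data bound $p$. Let $F$ be the full table of $f$, and let $F_x$ be this table with the entry for $x$ removed.

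If $x\notin dom(T_f)$, then $S(F_x)=S(F)$ is a name of $f$. On the other hand, $F_x\cup\{(x,1-f(x))\}$ is the full table of a different function. It contains that function's characteristic sample, so $S$ outputs a different name on it. Consequently, for all $x\notin dom(T_f)$,

$$f(x)=1\iff S(F_x\cup\{(x,1)\})=S(F_x).$$

The right side predicts $f(x)$ from the other entries of the table.

By Håstad et al. (1999) and Goldreich, Goldwasser and Micali (1986), there is a family of functions $\{0,1\}^\kappa\to\{0,1\}$ with polynomial-size circuits that polynomial-size oracle circuits cannot distinguish from random functions. Choose a polynomial $g$ such that all functions obtained from these by fixing inputs to zero have size at most $g(\kappa)$.

Let $n$ be least with $2^n\ge4p(g(\kappa))$, and fix all but $n$ inputs to zero. Then $n=O(\log\kappa)$, so the full table can be queried in polynomial time. Choose $x\in\{0,1\}^n$ uniformly and test the prediction above.

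For every member of the family, the prediction is right with probability at least $3/4$. For a random function, it is right with probability $1/2$. With a prefix of the tape built in, this is a polynomial-size distinguisher, a contradiction. q.e.d.

## 6. Conclusions

A characteristic sample can perform exhaustive searches for a strategy, and further data cannot spoil their results. With public coins, or under (H), this yields one learning technique for all evaluable spaces with a discriminator and for all bounded certified spaces. In the first case, exact and consistent learning is equivalent to efficient fitting. In the second case, totally consistent learning is equivalent to the existence of small circuits.

These results also bear on the model itself. The requirement to succeed on all larger samples does not prevent examples from serving as messages. Learnability from polynomial time and data need not, therefore, reflect any structure that helps on naturally occurring examples. Theorem 9 shows that, if one-way functions exist, restricting the length of the examples changes the picture.

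Three problems remain open.

* We have not removed the tape unconditionally. Do Theorems 1 and 4 hold without a tape and without (H)?
* Our general technique uses negative examples. What is the corresponding condition for positive data?
* Theorem 7 concerns polynomial data and strategies with tapes. It does not prove the conjecture of Wiehagen and Zeugmann in its original form, which assumes only $\mathcal P\ne\mathcal{NP}$ and puts no bound on the data.

## 7. References

Angluin, D. (1980), Finding patterns common to a set of strings, *Journal of Computer and System Sciences* **21**, 46–62.

Angluin, D., and Fisman, D. (2024), Constructing concise characteristic samples for acceptors of omega regular languages, *Logical Methods in Computer Science* **20**; arXiv:2209.09336.

Barzdin, J., and Freivalds, R. (1972), On the prediction of general recursive functions, *Soviet Mathematics Doklady* **13**, 1224–1228.

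Böhm, S., Göller, S., and Jančar, P. (2013), Equivalence of deterministic one-counter automata is NL-complete, *in* "Proceedings 45th ACM Symposium on Theory of Computing," pp. 131–140.

Bohn, L., and Löding, C. (2024), Constructing deterministic parity automata from positive and negative examples, *TheoretiCS* **3**.

Bshouty, N.H., Cleve, R., Gavaldà, R., Kannan, S., and Tamon, C. (1996), Oracles and queries that are sufficient for exact learning, *Journal of Computer and System Sciences* **52**, 421–433.

Cai, J.-Y. (2007), $S_2^p\subseteq ZPP^{NP}$, *Journal of Computer and System Sciences* **73**, 25–35.

de la Higuera, C. (1997), Characteristic sets for polynomial grammatical inference, *Machine Learning* **27**, 125–138.

Gold, E.M. (1978), Complexity of automaton identification from given data, *Information and Control* **37**, 302–320.

Goldman, S.A., and Mathias, H.D. (1996), Teaching a smarter learner, *Journal of Computer and System Sciences* **52**, 255–267.

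Goldreich, O., Goldwasser, S., and Micali, S. (1986), How to construct random functions, *Journal of the ACM* **33**, 792–807.

Håstad, J., Impagliazzo, R., Levin, L.A., and Luby, M. (1999), A pseudorandom generator from any one-way function, *SIAM Journal on Computing* **28**, 1364–1396.

Ko, K.-I. (1983), On self-reducibility and weak P-selectivity, *Journal of Computer and System Sciences* **26**, 209–221.

Krentel, M.W. (1988), The complexity of optimization problems, *Journal of Computer and System Sciences* **36**, 490–509.

Lange, S., and Wiehagen, R. (1991), Polynomial-time inference of arbitrary pattern languages, *New Generation Computing* **8**, 361–370.

Pitt, L. (1989), Inductive inference, DFAs, and computational complexity, *in* "Analogical and Inductive Inference," Lecture Notes in Artificial Intelligence 397, pp. 18–44, Springer-Verlag.

Shaltiel, R., and Umans, C. (2005), Simple extractors for all min-entropies and a new pseudorandom generator, *Journal of the ACM* **52**, 172–216.

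Shaltiel, R., and Umans, C. (2006), Pseudorandomness for approximate counting and sampling, *Computational Complexity* **15**, 298–341.

Stephan, F., Yoshinaka, R., and Zeugmann, T. (2011), On the parameterised complexity of learning patterns, *in* "Computer and Information Sciences II," pp. 277–281, Springer-Verlag.

Wiehagen, R. (1978), Characterization problems in the theory of inductive inference, *in* "Proceedings 5th Colloquium on Automata, Languages and Programming," Lecture Notes in Computer Science 62, pp. 494–508, Springer-Verlag.

Wiehagen, R., and Zeugmann, T. (1995), Learning and consistency, *in* "Algorithmic Learning for Knowledge-Based Systems," Lecture Notes in Artificial Intelligence 961, pp. 1–24, Springer-Verlag.

Yap, C.K. (1983), Some consequences of non-uniform conditions on uniform classes, *Theoretical Computer Science* **26**, 287–300.
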